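# Online Nonlinear Pricing with Unknown Concave Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller of a divisible product meets $T$ consumers, drawn independently from a continuum of hidden types. The seller posts price schedules and sees only the quantities purchased. The concave utilities and their distribution are unknown, and neither has a parametric form. We ask i) when a purchase identifies a consumer, and ii) how fast the seller can approach the profit of the best nonlinear tariff. Under a quantitative single-crossing condition, we give a polynomial-time algorithm with regret $O(\sqrt T\log^5T)$. The profit need not be concave or unimodal. The rate is optimal up to the logarithmic factor, even for a seller who is shown each consumer's entire utility after the sale. On the same class of markets, a seller restricted to unit prices has regret $\Omega(T^{2/3})$, even against the best unit price.

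## 1. Introduction

When a product is divisible, a consumer decides how much to buy according to a concave utility that the seller does not know. Shen [12] studies this problem with finitely many types, which the seller recognizes from their purchases. Under a third-order condition imposed to make the profit concave, that paper gives a regret bound of $O(\sqrt{T\log T})$ against the best unit price. It also suggests a general principle: the population is expensive to learn, while the utilities are cheap.

We prove this principle in the standard model of nonlinear pricing [9, 10]. There is a continuum of hidden types, so no type is ever seen twice. The utility is an unknown function of quantity and type. The benchmark is the best of all price schedules, including quantity discounts, two-part tariffs and menus of packages. Our main result, Theorem 6.1, is that regret $O(\sqrt T\log^5T)$ is attainable in this model.

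The closest results concern utilities of known form. For utilities linear in quantity, Kleinberg and Leighton [7] established the $T^{2/3}$ rate for posted prices, and Dai, Lin and Slivkins [5] recently showed that small menus reduce it to $\widetilde O(\sqrt T)$. Chen, Huh and Kandasamy [4] learn a price schedule for finitely many known valuation curves. Balcan and Beyhaghi [1] learn menus of bounded length. For unknown utilities, Roth, Ullman and Wu [11] and Ji, Mehta and Telgarsky [6] optimize unit prices by querying the same consumers repeatedly. Berg and Ehtamo [3] give a numerical method for adjusting a nonlinear schedule, and Luo, Perrigne and Vuong [8] study identification from an optimally chosen tariff. We know of no earlier $\widetilde O(\sqrt T)$ bound against all tariffs when both the utilities and the distribution are nonparametric.

Our model differs from that of [12] in two ways. The seller may post nonlinear schedules, which Theorem 7.2 shows to be necessary. Also, the types form a continuum whose marginal utility curves do not cross and are evenly spaced up to a constant factor, so finite populations are not a special case. As in [12], purchases are observed exactly.

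The main difficulty is that a purchase reveals only one point of one marginal utility curve. With linear utilities, that point determines the curve. In general, the seller cannot even tell whether points observed at different quantities belong to similar consumers. We separate this question from that of counting consumers. Matching types across two quantities to accuracy $e$ requires unprofitable menus, but takes only about $1/e$ rounds. Counting to accuracy $e$ takes up to $1/e^2$ rounds, but can be done under a nearly optimal menu.

Section 2 reduces tariffs to finite menus, and Section 3 bounds the effect of pricing errors. Section 4 does the matching and Section 5 the counting. Section 6 combines them, and Section 7 gives lower bounds.

Several ingredients are borrowed. Eliciting a value with a quadratic payment is a form of the Becker–DeGroot–Marschak method [2], used for dynamic pricing in [5, 13]. Estimating a distribution through a dyadic hierarchy of low-variance interval counts appears in [5]. Optimism and the lower-bound arguments are standard. Our contribution is the matching procedure and the proof that its total cost is $\widetilde O(\sqrt T)$.

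## 2. When Does A Purchase Identify A Consumer

There is one product, with unit cost $c\in[0,1]$. We name each type by its quantile in the population, so types $\tau$ are independent and uniform on $[0,1]$. The unknown distribution and utilities are then described by a single function. Type $\tau$ values a quantity $x\in[0,1]$ at
$$v(x,\tau)=\int_0^x a(y,\tau)\,dy,$$
where $a(y,\tau)\in[0,1]$ is continuous and nonincreasing in $y$. We assume that, for some $\sigma\ge1$,
$$\sigma^{-1}(\tau'-\tau)\le a(y,\tau')-a(y,\tau)\le\sigma(\tau'-\tau)\qquad\text{for all }y\text{ and }\tau<\tau'.\tag{2.1}$$
This is the Spence–Mirrlees single-crossing condition with uniform bounds. The seller knows only $c$, $\sigma$ and $T$. All implicit constants depend only on $\sigma$. Put
$$\lambda=1/(2\sigma),\qquad\Lambda=2\sigma,\qquad\kappa=\Lambda/\lambda .$$

A *tariff* is a lower semicontinuous function $P:[0,1]\to\mathbb R\cup\{\infty\}$ with $P(0)=0$. Type $\tau$ buys a maximizer $x(\tau)$ of $v(x,\tau)-P(x)$. By (2.1), every such selection is nondecreasing, so only countably many types face a tie. Write
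$$\Pi(P)=\mathbb E\,[P(x(\tau))-c\,x(\tau)],\qquad \mathrm{OPT}=\sup_P\Pi(P).$$

Let $\varepsilon\le1/4$ be a power of $1/2$, and let $\delta=\varepsilon^2$. The *grid* is $\{0,\varepsilon,\dots,1\}$, and a *grid interval* is an interval $[l,k)$ with endpoints on the grid. For a grid point $m$, *item* $m$ is the right to buy any quantity $(1-\delta)m+u$, with $u\in[0,\delta]$, for a surcharge of $u^2/(2\delta)$. Different items cover disjoint ranges of quantities. The values of an item and of a grid interval are
$$V(m,\tau)=\max_{u\in[0,\delta]}\Big\{v((1-\delta)m+u,\tau)-\frac{u^2}{2\delta}\Big\},\qquad W([l,k),\tau)=V(k,\tau)-V(l,\tau).$$

The optimal $u$ is the unique solution of $a((1-\delta)m+u,\tau)=u/\delta$, and it is strictly increasing in $\tau$. Since $0\le a\le1$, we have $|V(m,\tau)-v(m,\tau)|\le\delta$ and $0\le W(J,\tau)\le|J|$.

For $\tau<\tau'$, the difference $V(m,\tau')-V(m,\tau)$ lies between the extreme values of $v(\cdot,\tau')-v(\cdot,\tau)$ on item $m$. Quantities in the items at the two ends of $J$ differ by $(1-\delta)|J|\pm\delta$, which lies between $|J|/2$ and $2|J|$. Together with (2.1), this proves the following.

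**Proposition 2.1.** *A type $\tau$ that chooses item $m$ buys a quantity $x_m(\tau)$ that is strictly increasing in $\tau$ and does not depend on the prices of the items. For every grid interval $J$ and $\tau<\tau'$,*
$$\lambda|J|(\tau'-\tau)\le W(J,\tau')-W(J,\tau)\le\Lambda|J|(\tau'-\tau).\tag{2.2}$$

Thus the seller can rank any two consumers who faced the same offer, and any two who chose the same item under different offers.

A *menu* is a partition of $[0,1)$ into consecutive grid intervals $J_1,J_2,\dots$ with prices $\pi_i\in[0,|J_i|]$. It offers item $0$ at price zero and the item at the right end of $J_i$ at price $\pi_1+\dots+\pi_i$. No other quantities are available. A consumer *takes* $J_i$ if her item is at or beyond its right end.

A *plan* is a nondecreasing function $\gamma:[0,1)\to[0,1]$ that is constant on each grid cell. Its values are called *levels*; the intention is to sell unit $y$ to the types above $\gamma(y)$. A *grid plan* has all its levels on the grid. Define
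$$\mathrm{Val}(\gamma)=\sum_J(1-\gamma_J)\big(W(J,\gamma_J)-c|J|\big),$$
where the sum is over any partition into grid intervals on which $\gamma$ is constant. By (2.2),
$$|\mathrm{Val}(\gamma)-\mathrm{Val}(\gamma')|\le(1+\Lambda)\int|\gamma-\gamma'|.\tag{2.3}$$

Now take any tariff $P$, and let $b(\tau)=P(x(\tau))-c\,x(\tau)$. For $\tau<\tau'$, type $\tau'$ prefers her own purchase to $x(\tau)$, so
$$b(\tau')-b(\tau)\le\int_{x(\tau)}^{x(\tau')}(a(y,\tau')-c)\,dy\le x(\tau')-x(\tau).$$
This also holds for $\tau=-\varepsilon$ if we set $x(-\varepsilon)=b(-\varepsilon)=0$. With $j$ ranging over $0\le j<1/\varepsilon$, summation by parts gives
$$\begin{aligned}\Pi(P)-\varepsilon\le\varepsilon\sum_jb(j\varepsilon)&=\sum_j(1-j\varepsilon)\big(b(j\varepsilon)-b((j-1)\varepsilon)\big)\\&\le\int_0^1(1-\gamma_0(y))\big(a(y,\gamma_0(y))-c\big)\,dy,\end{aligned}$$
where $\gamma_0(y)=\varepsilon\cdot\#\{j:x(j\varepsilon)\le y\}$. Rounding each $x(j\varepsilon)$ to the grid gives a grid plan within $\varepsilon$ of $\gamma_0$ in $L^1$. This changes the integral by at most $(1+\sigma)\varepsilon$. Replacing the integral of $a$ by $W$ costs at most $2\delta$ on each of the $1/\varepsilon$ cells. We have proved:

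**Theorem 2.2.** *Some grid plan $\gamma$ satisfies $\mathrm{OPT}\le\mathrm{Val}(\gamma)+O(\varepsilon)$.*

## 3. Regrets Of Menus

**Definition 3.1.** A policy posts tariffs $P_1,\dots,P_T$, each chosen using only the earlier purchases. Its regret is
$$R_T=\mathbb E\sum_{i=1}^T\big(\mathrm{OPT}-\Pi(P_i)\big).$$

We first ask what happens when a plan is implemented with inaccurate prices. For a step function $f\ge0$ on $[0,1)$, let $Mf(y)$ be its largest average over a grid interval containing $y$. The Hardy–Littlewood inequality states that
$$|\{Mf>h\}|\le\frac2h\int f.\tag{3.1}$$
Each interval $J_i$ of a menu has a *threshold* $\rho_i\in[0,1]$: the types above $\rho_i$ take it, and the types below do not.

**Theorem 3.2.** *Let $\gamma$ be a plan equal to $\gamma_i$ on $J_i$, and suppose $|\pi_i-W(J_i,\gamma_i)|\le\lambda\int_{J_i}f$ for every $i$. Then*

1. *$|\rho_i-\gamma_i|\le Mf(y)$ for every $y\in J_i$;*
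2. *the menu has profit at least $\mathrm{Val}(\gamma)-2\int f-\delta$.*

*Proof.* Thresholds are nondecreasing in $i$. Consider a maximal run of intervals with a common threshold $\rho$. If $\rho>0$, the types just below $\rho$ choose the item at the left end of the run. By continuity, that item is optimal for type $\rho$.

Suppose $J_i$ belongs to the run and $\gamma_i<\rho$. Let $A$ be the part of the run up to and including $J_i$. Type $\rho$ gains nothing by adding $A$, so
$$0\ge\sum_{J_j\subset A}\big(W(J_j,\rho)-\pi_j\big)\ge\lambda\int_A(\rho-\gamma)-\lambda\int_Af.$$
Since $\rho-\gamma\ge\rho-\gamma_i$ on $A$, part 1 follows. The case $\gamma_i>\rho$ is symmetric, using the right end of the run.

Take the longest such $A$ on each side of each run. Summing gives $\sum_i|J_i||\rho_i-\gamma_i|\le\int f$. The profit is at least $\sum_i(1-\rho_i)(\pi_i-c|J_i|)-\delta$. Replacing $\rho_i$ by $\gamma_i$, and then $\pi_i$ by $W(J_i,\gamma_i)$, costs at most $\int f$ each time. ∎

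The other source of error is sampling. From now on, choose $\varepsilon$ within a factor of two of $T^{-1/2}\log^5T$. We may assume that $T$ exceeds a constant depending on $\sigma$. Let $H$ be the least power of two with $H\ge2\kappa$. The *scales* are $\varepsilon,2\varepsilon,4\varepsilon,\dots,H$, and their number is $L=\Theta(\log T)$.

With probability at least $1-1/T$, for every run of $n$ consecutive consumers and every interval $A\subset[0,1]$, the fraction of their types in $A$ is
$$|A|\pm O\big(\sqrt{|A|L/n}+L/n\big).$$
This follows from Bernstein's inequality, a union bound over runs and intervals with endpoints in $T^{-1}\mathbb Z$, and rounding. Call this event $\mathcal E$. For a sufficiently large constant $C$, it has two consequences.

- **(E1)** A run of at least $CL/e$ consumers has a type in every open subinterval of $[0,1]$ of length $e$.
- **(E2)** If $e\le r$, then in a run of at least $CLr/e^2$ consumers, every interval $A\subset[0,1]$ with $|A|\le12r$ contains a fraction $|A|\pm e$ of the types.

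Both hold for adaptively chosen runs. Sections 4 and 5 are argued on $\mathcal E$.

We close with two examples. Condition (2.1) holds if the types are indexed by a parameter $\theta$ in an interval, and both the density of $\theta$ and $\partial^2v/\partial x\,\partial\theta$ lie between positive constants.

**Logarithmic utilities.** For $v=\log(1+\theta x)$ with $\theta\in[0,1]$, the mixed derivative $(1+\theta x)^{-2}$ lies in $[1/4,1]$.

**Exponential utilities.** For $v=\theta^2(1-\exp(-x/\theta))$ with $\theta\in[1/2,1]$, the mixed derivative $(1+x/\theta)\exp(-x/\theta)$ lies in $[2/5,1]$.

The seller is never told which family, if any, describes the market.

## 4. Transfer Algorithm

Given a purchase of one item, we want to learn what nearly the same type would buy of another item. We will answer many such questions at once.

In this section and the next, fix a grid plan $\gamma$. Its *pieces* are the maximal dyadic intervals on which it is constant. There are at most $2L$ pieces at each level. Each piece $I$ has a known price $\pi_I\in[0,|I|]$ and a known *width* $w_I$, and we regard $w$ as a step function. We assume
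$$|\pi_I-W(I,\gamma_I)|\le\lambda w_I|I|,\qquad\Delta:=\int w>\varepsilon,\qquad\mathrm{OPT}\le\mathrm{Val}(\gamma)+O(\Delta).\tag{4.1}$$
These prices define the *base menu*. By Theorem 3.2, it has regret $O(\Delta)$ per round.

Also fix a scale $h$ and an accuracy $e$ with $\varepsilon^2\le e\le\min(h,1)/20$. A piece is *$h$-firm*, or simply *firm*, if it contains a point with $Mw\le h$. Its level is then called firm too. Under the base menu, the threshold of a firm piece is within $h$ of its level. If a firm piece exists, then $\Delta\le h$.

An item $m$ of the base menu is *planned for* $z\in[0,1]$ if $\gamma\le z$ on $[0,m)$ and $\gamma\ge z$ on $[m,1)$. For instance, both ends of a piece are planned for its level.

A *task of scale* $r\ge h$ consists of the following data.

- A firm level $g$ and a *window* $Z=[\alpha,\beta]\subset[g-8r,g+8r]\cap[0,1]$.
- A *target* item, planned for some $z\in Z$.
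- A *source* item $m$, either planned for a point of $Z$ or chosen from the base menu by a type in $Z$.
- An observed purchase $x=x_m(s)$, where the unknown type $s$ satisfies $[s-3e,s+3e]\subset Z$.

A family of tasks has *load* $N$ if every closed interval of length $r$ contains the levels $g$ of at most $N$ tasks.

For a task, let $J=[l,k)$ be the interval between source and target. If the two items coincide, we simply return $x$, so assume they differ. Let $\pi(J)$ be the total base price of $J$, and put
$$f_Z=w+|Z|\cdot\mathbf 1\{\operatorname{dist}(\gamma,Z)\le|Z|\}.$$

> **Algorithm 1 (Transfer).** Input: a family of tasks of scale $r$ and load $N$.
>
> 1. Sort the tasks by $g$, and let $D=\lceil110\kappa\rceil$. Tasks whose positions agree modulo $2DN$ form a batch. Run the batches in turn, treating the tasks of one batch simultaneously.
> 2. Between consecutive tasks $i$ and $i+2DN$ of a batch, choose as *separator* a firm piece at the level $g$ of task $i+DN$. The separators divide the other pieces into *zones*, one for each task.
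> 3. Form the *test menu*. Separators keep their base prices. In each zone, merge $J$ into one interval with an adjustable price $p$, and price the other pieces at
> $$\begin{aligned}&\pi_I-|I|\big(\lambda w_I+\Lambda(\gamma_I-\alpha)_+\big)&&\text{to the left of }J,\\&\pi_I+|I|\big(\lambda w_I+\Lambda(\beta-\gamma_I)_+\big)&&\text{to the right of }J,\end{aligned}$$
> truncated to $[0,|I|]$.
> 4. Initialize $p_\pm=\pi(J)\pm3\Lambda\int_Jf_Z$, truncated to $[0,|J|]$.
> 5. Repeat $\lceil\log_2(1/(\lambda e))\rceil$ times: post the test menu with $p=(p_-+p_+)/2$ for $\lceil CL/e\rceil$ rounds, and update as follows.
>    - Source $k$: if someone buys item $k$ in a quantity at most $x$, set $p_-=p$. Otherwise set $p_+=p$.
>    - Source $l$: if someone buys item $l$ in a quantity at least $x$, set $p_+=p$. Otherwise set $p_-=p$.
> 6. Post the test menu for another $\lceil CL/e\rceil$ rounds.
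>    - Source $k$: use $p=p_-$. Return $p$ and the largest purchase of item $l$.
>    - Source $l$: use $p=p_+$. Return $p$ and the smallest purchase of item $k$.

The algorithm estimates no frequencies. Each test needs only one consumer to arrive in an interval of length $e$, which is why its duration is of order $1/e$.

**Theorem 4.1.** *For each task, Algorithm 1 returns a purchase of the target item by a type within $3e$ of $s$, and a price $p=W(J,t)$ with $|t-s|\le2e$. It uses $O(NL^2/e)$ rounds. Each round has regret $O(\Delta+\zeta)$, where*
$$\zeta=\max_Z|Z|\cdot\big|\{y:\operatorname{dist}(\gamma(y),Z')\le|Z'|\text{ for some window }Z'\}\big|\le16r.$$

*Proof.* **The initial prices.** We claim that
$$\int_J\operatorname{dist}(\gamma,Z)\le\int_Jw.\tag{4.2}$$
If both items are planned for points of $Z$, then $\gamma\in Z$ on $J$ and the claim is immediate. Otherwise some $\tau\in Z$ chooses the source from the base menu.

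Suppose the source is $k$. Then $\gamma\ge z$ on $J$, and $A=J\cap\{\gamma>\beta\}$ is a final segment of $J$ made of pieces. Type $\tau$ prefers $k$ to the left end of $A$, so
$$0\le\sum_{I\subset A}\big(W(I,\tau)-\pi_I\big)\le\lambda\int_A\big(w-\operatorname{dist}(\gamma,Z)\big).$$
This gives (4.2). The case of source $l$ is symmetric.

For $t\in Z$ we have
$$|\gamma-t|\le2\operatorname{dist}(\gamma,Z)+|Z|\cdot\mathbf 1\{\operatorname{dist}(\gamma,Z)\le|Z|\}.$$
Hence, by (4.2), (4.1) and (2.2),
$$\int_J|\gamma-t|\le2\int_Jf_Z,\qquad|W(J,t)-\pi(J)|\le3\Lambda\int_Jf_Z.\tag{4.3}$$
So the initial interval $[p_-,p_+]$ contains $W(J,t)$ for every $t\in Z$.

**The tasks do not interfere.** By the definition of load, the level of a separator is more than $(D-8)r\ge102\kappa r$ from the two adjacent windows. Its base threshold is within $h\le r$ of its level. Therefore the source and target of each task lie between its separators, and step 3 is well defined.

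Let $\gamma'$ equal $z$ on each $J$ and equal $\gamma$ elsewhere. The pieces to the left of $J$ have level at most $z$, and those to the right have level at least $z$. So $\gamma'$ is a plan. For the same reason, each positive part in step 3 is at most $|Z|\cdot\mathbf 1\{\gamma_I\in Z\}$.

By (4.3), every test menu now satisfies the hypothesis of Theorem 3.2 for $\gamma'$, with $f=6\kappa f_Z$ on each zone and $f=w$ on the separators. Part 2 of that theorem, together with (2.3) and (4.3), bounds the regret per round by $O(\Delta+\zeta)$.

Since $f\le6\kappa(w+16r)$, part 1 shows that the threshold of each separator stays within $102\kappa r$ of its level. Thus a type $\tau$ in the interior of a window takes the separator before her zone and does not take the one after it. Within the zone, pieces to the left of $J$ cost at most $W(I,\alpha)<W(I,\tau)$. Pieces to the right cost at least $W(I,\beta)>W(I,\tau)$. Consequently,
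$$\tau\text{ chooses }k\text{ if }W(J,\tau)>p,\qquad\tau\text{ chooses }l\text{ if }W(J,\tau)<p,\tag{4.4}$$
whatever prices the other tasks are testing.

**The search.** Suppose the source is $k$; the other case is its mirror image. We show that step 5 preserves
$$p_-\le W(J,s),\qquad p_+\ge W(J,s-e).$$
A consumer who buys item $k$ in a quantity at most $x$ has type at most $s$ and prefers $k$ to $l$. Her purchase therefore implies $p\le W(J,s)$. If there is no such consumer, then (E1), applied to $(s-e,s)$, and (4.4) imply $p\ge W(J,s-e)$.

At the end, $p_+-p_-\le\lambda e|J|$. By (2.2), $p_-=W(J,t)$ for some $t\in[s-2e,s]$. In step 6, every buyer of item $l$ has type at most $t$, and some type in $(t-e,t)$ arrives and buys it. So the returned purchase has type in $[s-3e,s]$.

Finally, there are $O(N)$ batches, each with $O(L)$ tests of $O(L/e)$ rounds. ∎

## 5. Labeling Algorithm

We next estimate the types of consumers who buy from the base menu. We call an estimate of a type a *label*. Ranks alone give labels of accuracy $e$ after about $1/e^2$ rounds. If a labeled purchase by a type within distance $r$ is already available, about $r/e^2$ rounds suffice. We store such purchases at items that many different plans share.

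A *block* of scale $r\ge h$ is an interval $B=[ir,(i+1)r)$, with $i$ a nonnegative integer. It is *firm* if it contains a firm level. The *span* of a firm block is
$$S_B=\{y:\operatorname{dist}(\gamma(y),B)\le r\},$$
which is a nonempty interval made of pieces. Its *anchor* is the grid point with the smallest denominator in the closure of $S_B$, with $0$ preferred to $1$.

The endpoints of a dyadic interval have smaller denominators than its interior points. So the anchor is an endpoint of a piece in $S_B$, and it is planned for a level within $r$ of $B$. Moreover,
$$\text{if the anchor has denominator }2^j,\text{ then }|S_B|\le2^{1-j}.\tag{5.1}$$

A *reference for $B$ at item $m$* is a purchase $x_m(s)$ with $\operatorname{dist}(s,B)\le r$, together with a label $\hat s$. It remains valid when the plan changes.

> **Algorithm 2 (Labeling).** Input: firm blocks of scale $r$, each with a reference at its anchor. No reference is needed if $r=H$.
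>
> 1. Post the base menu for $n=\lceil CLr/e^2\rceil$ rounds. Rank the consumers by their purchases, and let $F(\tau)$ be the rank of consumer $\tau$ divided by $n$.
> 2. For each block, choose a firm piece with level $g\in B$. Let $F_0$ be the fraction of consumers who did not take it. The *candidates* of $B$ are the consumers with $|F-F_0|\le5r$ and $7e\le F\le1-7e$.
> 3. If $r=H$, give each candidate the label $F(\tau)$ and stop.
> 4. To query a candidate, transfer her purchase to the anchor with window $[g-8r,g+8r]\cap[0,1]$. Call her *low* if the returned purchase is at most the reference purchase, and *high* otherwise.
> 5. If the first candidate is high, let $\tau_0$ be that candidate. Otherwise, if the last is low, let $\tau_0$ be the last. Otherwise, use binary search to find a low candidate $\tau_0$ whose successor is high. Run the searches of all blocks in parallel.
> 6. Give each candidate $\tau$ of $B$ the label $\hat s+F(\tau)-F(\tau_0)$.

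The binary search only maintains a low left endpoint and a high right endpoint. It does not need the answers to be monotone.

**Theorem 5.1.** *Suppose the labels of the references have error at most $b$. Then:*

1. *Every candidate has type in $[6e,1-6e]$.*
2. *Every point of $[0,1]$ within $r$ of a block is within $9e$ of one of that block's candidates.*
3. *All labels have error at most $b+10e$, or at most $e$ if $r=H$.*
4. *The total regret is $O(Lrh/e^2+L^3r/e)$.*

*Proof.* The threshold $\rho$ of the chosen firm piece satisfies $|\rho-g|\le r$. By (E2), every candidate lies in $[6e,1-6e]$ and within $6r$ of $\rho$. Conversely, (E2) shows that every consumer in $[8e,1-8e]$ and within $3r$ of $g$ is a candidate. With (E1), this gives parts 1 and 2.

Candidates are within $7r$ of $g$, and the anchor is planned for a level within $2r$ of $g$. So the queries are valid tasks of scale $r$. There is at most one per block at a time, so the load is at most $2$.

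Let $s$ be the type of the reference. A low candidate has type at most $s+3e$, and a high one has type at least $s-3e$. Consecutive candidates differ by at most $e$, by (E1). Some candidate is within $9e$ of $s$, by part 2. In each of the three cases of step 5, these facts give $|\tau_0-s|\le9e$.

Any two candidates of a block are within $12r$ of each other. By (E2), $F(\tau)-F(\tau_0)$ is therefore within $e$ of $\tau-\tau_0$. This proves part 3 for $r<H$. For $r=H$, apply (E2) to $[0,\tau]$.

Step 1 has regret $O(\Delta)=O(h)$ per round. The searches make $O(L)$ calls to Algorithm 1, each with $O(L^2/e)$ rounds of regret $O(r)$. This proves part 4. ∎

## 6. Dynamical Learning Algorithm

The main algorithm keeps two kinds of records. First, for each scale $h$, it keeps a table of references, indexed by block and item. These tables start empty.

Second, for each dyadic grid interval $I$, it keeps a list of *quotes* $(t,p,\omega)$, each asserting that
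$$|p-W(I,t)|\le\lambda\omega|I|.$$
Every list starts with the valid quote $(0,0,\kappa)$.

For a piece $I$ of a grid plan $\gamma$, let $w_I$ be the minimum of $\omega+\kappa|\gamma_I-t|$ over the quotes for $I$. Let $\pi_I$ be the price in a minimizing quote. Then $w_I\le2\kappa\le H$. The optimistic value of the plan is
$$U(\gamma)=\sum_I\big[(1-\gamma_I)(\pi_I-c|I|)+\lambda w_I|I|\big].$$
The *mass* of a set of pieces is $\sum_I w_I|I|$.

> **Algorithm 3 (Dynamical Learning).** Repeat the following epoch until $T$ consumers have been served.
>
> 1. Choose a grid plan $\gamma$ maximizing $U$, and let $\Delta=\int w$. If $\Delta\le\varepsilon$, post its base menu in all remaining rounds.
> 2. For each piece $I$, let $h(I)$ be the smallest scale $h$ such that some $h$-firm level is within $h$ of $\gamma_I$. Let $g(I)$ be such a level. Choose the scale $h$ for which the pieces with $h(I)=h$ have the largest mass. Among these pieces, keep those with $w_I\ge h/(8L)$. Set
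> $$\eta=\frac h{96\kappa L},\qquad e=\frac\eta{20L}.$$
> 3. For each kept piece, let $B_r(I)$ be the block of scale $r$ containing $g(I)$. The *class* of $I$ is the largest scale $r\in[h,H)$ such that table $h$ has no reference for $B_r(I)$ at its current anchor. If there is no such scale, the class is *ready*. Let $X$ be the set of pieces in the class of largest mass.
> 4. **Reference epoch** ($X$ has class $r$). Run Algorithm 2 on the blocks $B_{2r}(I)$, $I\in X$. For each distinct block $B=B_r(I)$:
>    - Choose a firm level $g\in B$, and the candidate of the enclosing block whose label is closest to $g$.
>    - Transfer her purchase to the anchor of $B$, with window $[g-8r,g+8r]\cap[0,1]$.
>    - Store the returned purchase, with her label, as a reference in table $h$.
> 5. **Price epoch** ($X$ is ready). Run Algorithm 2 on the blocks $B_h(I)$, $I\in X$. For each $I\in X$:
>    - Choose the candidate of $B_h(I)$ whose label is closest to $\gamma_I$.
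>    - With window $[\gamma_I-3\eta,\gamma_I+3\eta]\cap[0,1]$, transfer her purchase to the left end of $I$. Then transfer the result to the right end of $I$.
>    - Add the quote $(\gamma_I,p,3\kappa\eta)$, where $p$ is returned by the second transfer.
>
> The listed transfers in step 4 form one call to Algorithm 1, of scale $r$. Those in step 5 form two calls, of scale $h$, with firm levels $g(I)$. If an instruction cannot be carried out, post any menu in all remaining rounds.

Step 2 is well defined because every piece is $H$-firm. The objective $U$ is a sum over levels, and each term depends only on the level and the interval assigned to it. So step 1 is a dynamic program with $O(\varepsilon^{-3})$ transitions. The whole algorithm uses polynomially many arithmetic operations and comparisons, and its menus have $O(\sqrt T)$ items.

**Theorem 6.1.** *For every market satisfying (2.1), Algorithm 3 has regret*
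$$R_T=O\big(\sqrt T\log^5T\big)$$
*against the best tariff.*

*Proof.* Every menu has regret at most $2$ per round, so the complement of $\mathcal E$ contributes at most $2$. We work on $\mathcal E$.

**Validity of the records.** We show by induction over epochs that all quotes are valid, and that a reference of scale $2^{-j}H$ in table $h$ has label error at most $(13j-9)e$. Here $e$ is the accuracy associated with $h$.

Valid quotes give the first inequality in (4.1) for every grid plan. Hence $\mathrm{Val}\le U\le\mathrm{Val}+2\lambda\int w$. By Theorem 2.2, the chosen plan satisfies
$$\mathrm{OPT}\le\mathrm{Val}(\gamma)+\Delta+O(\varepsilon).\tag{6.1}$$
So (4.1) holds whenever the algorithm passes step 1.

The definition of the classes ensures that Algorithm 2 has the references it needs. By Theorem 5.1, its labels at scale $2^{-j}H$ have error at most $(13j+1)e\le\eta$. Therefore the candidate whose label is closest to the requested level has type within $9e+2\eta$ of that level. Her type also lies in $[6e,1-6e]$. Since $15e\le\eta$ and $3\eta\le h$, all tasks in steps 4 and 5 are valid.

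In step 4, the transfer moves the type by at most $3e$. The new type is within $3\eta\le r$ of $B$. Its label error is at most $(13j+4)e$, as required at scale $2^{-j-1}H$.

In step 5, we obtain $p=W(I,t)$ with $|t-\gamma_I|\le14e+2\eta\le3\eta$. By (2.2), the new quote is valid. This completes the induction.

**Each epoch treats a large mass.** A firm level exists for the chosen $h$, so $\varepsilon<\Delta\le h$. In particular, $h/2$ is a scale. Let
$$Y=\{y:|\gamma(y)-\gamma_I|\le h/2\text{ for some piece }I\text{ with }h(I)=h\}.$$
By the minimality of $h(I)$, we have $Mw>h/2$ throughout $Y$. So (3.1) gives
$$|Y|\le4\Delta/h.\tag{6.2}$$
The pieces with $h(I)=h$ lie in $Y$ and have mass at least $\Delta/L$. Those discarded in step 2 have mass at most $|Y|h/(8L)\le\Delta/(2L)$. There are at most $L$ classes, so
$$\sum_{I\in X}w_I|I|\ge\frac\Delta{2L^2}.\tag{6.3}$$

**Regret of the reference epochs.** Fix $h$ and $r$. We have $e=\Theta(h/L^2)$, and the transfers in step 4 have load at most $2$. By Theorems 4.1 and 5.1, one such epoch has regret $O(L^5r/h)$.

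Consider the blocks $B$ that receive a new reference. Their spans cover $X$. Each span contains a firm piece, so $\int_{S_B}w\le h|S_B|$. By (6.3),
$$\sum_B|S_B|\ge\frac\varepsilon{2L^2h}.$$

Each pair of a block and an anchor is treated at most once for table $h$. There are $O(1/r)$ blocks, and $O(2^j)$ grid points with denominator $2^j$. By (5.1), the sum of $|S_B|$ over all these epochs is $O(L/r)$.

Hence there are $O(L^3h/(r\varepsilon))$ such epochs, with total regret $O(L^8/\varepsilon)$. Summing over $h$ and $r$ gives $O(L^{10}/\varepsilon)$.

**Regret of the price epochs.** Labeling costs $O(L^5)$. An interval of length $3h$ contains the levels of $O(Lh/\varepsilon)$ pieces, so the transfers in step 5 have load $O(Lh/\varepsilon)$. They therefore take $O(L^5/\varepsilon)$ rounds.

Their windows have length at most $6\eta$. Since $9\eta\le h/2$, the set in the definition of $\zeta$ is contained in $Y$. By (6.2), $\zeta\le6\eta|Y|\le\Delta$. Thus one price epoch has regret $O(L^5\Delta/\varepsilon)$.

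It remains to sum $\Delta$ over the price epochs. Fix a dyadic interval $I$ and a power of two $u$. Consider the price epochs in which $I\in X$ and $w_I\in[u,2u)$. Each adds a quote with
$$\omega=\frac h{32L}\le\frac{w_I}4<\frac u2.$$
In any later such epoch we have $w_I\ge u$, so the level of $I$ is more than $u/(2\kappa)$ from the level of this quote. There are therefore at most $1+2\kappa/u$ such epochs, and their widths $w_I$ sum to $O(1)$.

The widths of kept pieces lie in $[\varepsilon/(8L),2\kappa]$, so $O(L)$ values of $u$ occur. The lengths of all dyadic grid intervals sum to at most $L$. Hence the total mass treated in price epochs is $O(L^2)$. By (6.3), $\sum\Delta=O(L^4)$, and these epochs have total regret $O(L^9/\varepsilon)$.

**Conclusion.** Both counting arguments use only records from earlier epochs, so they also cover an epoch cut short by the horizon. Once $\Delta\le\varepsilon$, the regret per round is $O(\varepsilon)$ by (6.1) and Theorem 3.2. Therefore
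$$R_T=O\big(T\varepsilon+L^{10}/\varepsilon\big)=O\big(\sqrt T\log^5T\big).\qquad∎$$

Suppose, as in [12], that there are $d$ products and utilities are additive across them. If each product satisfies (2.1), we can run one copy of Algorithm 3 per product. The regret is $O(d\sqrt T\log^5T)$ against the best collection of separate tariffs. A consumer's types for different products may be arbitrarily correlated.

## 7. Lower Bounds Of Regrets

We adapt two known constructions, those of [5] and [7], to condition (2.1). Let $c=0$ and $v=\theta x$. Describe the law of $\theta$ by $Q(p)=\mathbb P(\theta\ge p)$, and start from
$$Q_0(p)=\begin{cases}1,&0\le p\le1/4,\\1/(4p),&1/4\le p\le1/2,\\1-p,&1/2\le p\le1.\end{cases}$$
Then $pQ_0(p)\le1/4$, with equality on $[1/4,1/2]$. Let $\psi$ be $\frac12$-Lipschitz and vanish outside $(1/4,1/2)$. The law $Q_0+\psi$ has density between $1/2$ and $9/2$ on $[1/4,1]$, so it satisfies (2.1) with $\sigma=5$.

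First take $\psi_\pm(p)=\pm\xi\sin(8\pi p)$ on $[1/4,1/2]$, with $\xi=1/(100\sqrt T)$. In both markets, some unit price earns at least $(1+\xi)/4$.

Fix any tariff $P$, and let $x(\theta)$ be the purchase it induces for $\theta\in[0,1]$. The consumer's surplus is at least $\int_0^\theta x$ by the envelope formula. So, for almost every $\theta$, her payment is at most
$$\theta x(\theta)-\int_0^\theta x=\int_{[0,\theta]}p\,d\mu(p),$$
where $\mu=dx$ has mass at most one and depends only on $P$. Consequently,
$$\Pi_+(P)+\Pi_-(P)\le\int2pQ_0(p)\,d\mu(p)\le\frac12.$$
The regrets of $P$ in the two markets are thus nonnegative and sum to at least $\xi/2$.

The two densities differ by at most $16\pi\xi$ on an interval of length $1/4$. Their relative entropy is at most their chi-square divergence, which is at most $(16\pi\xi)^2/2$. By Pinsker's inequality, the laws of $T$ samples are within $1/2$ in total variation. Hence the two regrets of any policy sum to at least $T\xi/4$, even if it observes the samples.

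**Theorem 7.1.** *For $\sigma\ge5$, every policy has regret $\Omega(\sqrt T)$ on some market satisfying (2.1). This holds even if each consumer's utility function is revealed after her purchase.*

Now suppose the seller may post only unit prices $P(x)=px$. In these markets a purchase then reveals only whether $\theta\ge p$. Divide $[3/8,1/2]$ into $n$ intervals of length $2\xi$, where now $\xi=1/(16n)$. Let $p_i$ be their centers, and put
$$\psi_i(p)=\tfrac12\big(\xi-|p-p_i|\big)_+.$$
In market $i$, the price $p_i$ earns at least $\xi/8$ more than any price outside interval $i$.

Under $Q_0$, some interval $i$ is used at most $T/n$ times in expectation. Only these rounds distinguish market $i$ from $Q_0$. Since $Q_0\in[1/2,2/3]$ on the interval, each contributes relative entropy $O(\xi^2)$, for a total of $O(T/n^3)$.

Take $n$ to be a sufficiently large constant multiple of $T^{1/3}$. By Pinsker's inequality, the policy then uses interval $i$ at most $T/2$ times in expectation in market $i$. Its regret is at least $T\xi/16$.

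**Theorem 7.2.** *For $\sigma\ge5$, every policy that posts only unit prices has regret $\Omega(T^{2/3})$ against the best unit price on some market satisfying (2.1).*

Theorems 6.1 and 7.1 determine the minimax regret up to a factor of $\log^5T$. They show that seeing only purchases, instead of entire utilities, costs at most this factor in the worst case. Our upper bound uses both inequalities in (2.1) and exact observation of quantities. We do not determine the rate for populations with atoms, or for marginal utility curves that touch or cross.

## References

[1] M.-F. Balcan and H. Beyhaghi. New guarantees for learning revenue maximizing menus of lotteries and two-part tariffs. arXiv:2302.11700, 2023.

[2] G. Becker, M. DeGroot and J. Marschak. Measuring utility by a single-response sequential method. *Behavioral Science* 9, 1964.

[3] K. Berg and H. Ehtamo. Learning in nonlinear pricing with unknown utility functions. *Annals of Operations Research* 172, 2009.

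[4] K. Chen, J. S. Huh and K. Kandasamy. Learning to price homogeneous data. arXiv:2407.05484, 2024.

[5] Y. Dai, T. Lin and A. Slivkins. The power of two choices in dynamic pricing: as good as full feedback, instance-wise. arXiv:2611.10345, 2026.

[6] Z. Ji, R. Mehta and M. Telgarsky. Social welfare and profit maximization from revealed preferences. arXiv:1711.02211, 2017.

[7] R. Kleinberg and T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. *FOCS*, 2003.

[8] Y. Luo, I. Perrigne and Q. Vuong. Structural analysis of nonlinear pricing. *Journal of Political Economy* 126, 2018.

[9] E. Maskin and J. Riley. Monopoly with incomplete information. *RAND Journal of Economics* 15, 1984.

[10] M. Mussa and S. Rosen. Monopoly and product quality. *Journal of Economic Theory* 18, 1978.

[11] A. Roth, J. Ullman and Z. S. Wu. Watch and learn: optimizing from revealed preferences feedback. *STOC*, 2016.

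[12] O. Shen. Online revenue maximization with unknown concave utilities. arXiv:2210.00391, 2022.

[13] S. Zuo. The power of menus in dynamic pricing: optimal regret and equivalence results. arXiv:2604.24093, 2026.
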